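# Near-gathering of mobile agents with extra energy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In near-gathering, $k$ agents on an edge-weighted graph have to end up as close to one another as their energy budgets allow. We ask what a polynomial-time algorithm gains if it may spend $\beta$ times every budget, while still being compared with the optimum for the original budgets. For every fixed rational $\beta\ge1$, we determine the exact approximation threshold for (i) the maximum distance between the agents, assuming $\mathrm P\ne\mathrm{NP}$, and (ii) their average distance, assuming the Exponential Time Hypothesis.

If agents may stop inside edges, the threshold for (i) is $1+\frac1\beta$ for $\beta\le2$, then $1+\frac{\beta}{3\beta-2}$ for $2\le\beta\le4$, and $1+\frac2{\beta+1}$ for $\beta\ge4$. The threshold for (ii) also has three pieces, and equals $1+\frac3{4\beta-1}$ for $\beta\ge\frac32$. If agents must stop on nodes, the thresholds stay at 2 until $\beta=3$ and $\beta=2$, respectively, and decrease afterwards. Under the same assumptions we find the optimal constants for additive approximation, which for (i) answers a question of Bärtschi et al.

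*Keywords:* mobile agents, limited battery, gathering, resource augmentation, approximation, computational complexity

## 1. Introduction

A team of battery-powered agents may be unable to meet, simply because no location is within everybody's range. Bärtschi, Bampas, Chalopin, Das, Karousatou and Mihalák [1] introduced *near-gathering* for this situation: a central planner moves each agent within its range so that the team becomes as compact as possible. For both the maximum and the average distance between the agents, they obtain a factor of at most 2 by sending everybody towards a common point. For the maximum distance, they show that doing better is NP-hard.

Someone who designs such a team can respond to this hardness by buying larger batteries. This raises the question of the exchange rate: how much does the best achievable approximation ratio drop when every battery is enlarged by a factor $\beta$? We answer this question for all $\beta$.

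**Our Model.** We use the model of [1]. The graph $G=(V,E,\omega)$ is connected and undirected, with positive rational weights. Edges are continuous segments, and $d$ is the shortest-path distance between points of $G$. There are $k\ge2$ agents. Agent $i$ starts on a node $p_i$ and has a rational budget $b_i>0$. The budgets are *uniform* if they are all equal.

A configuration $\mathbf C=(c_1,\dots,c_k)$ lists the final positions. These must be nodes in the scenario with *node stops*, and can be any points in the scenario with *arbitrary stops*. The problems MinDiam and MinSum ask to minimize, respectively,
$$\mathit{Diam}(\mathbf C)=\max_{i,j}d(c_i,c_j),\qquad \mathit{Sum}(\mathbf C)=\sum_i\sum_jd(c_i,c_j).$$

**Definition 1** (Near-Gathering with Extra Energy). Fix a rational $\beta\ge1$, an objective and a scenario. A configuration is *$\beta$-feasible* if $d(p_i,c_i)\le\beta b_i$ for all $i$. Let $\mathrm{Opt}$ be the smallest value of a $1$-feasible configuration. An *$(\alpha,\beta)$-approximation* is a deterministic polynomial-time algorithm that returns a $\beta$-feasible configuration of value at most $\alpha\cdot\mathrm{Opt}$. The *threshold* at $\beta$ is the infimum of all $\alpha$ for which such an algorithm exists.

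**Related Work.** The closest work is [1], which treats $\beta=1$. It gives a 2-approximation for MinDiam with a matching hardness result, and a $2(1-\frac1k)$-approximation for MinSum, for which it excludes an FPTAS unless $\mathrm P=\mathrm{NP}$. Its third objective, the radius of an enclosing ball, can be optimized exactly and so needs no extra energy. For MinDiam with arbitrary stops, [1] places the best additive error between $\frac43b_{\max}$ and $2b_{\max}$, where $b_{\max}=\max_ib_i$, and asks whether the upper bound can be improved. The idea of steering everything towards one center also underlies Gusfield's center-star method [2] and Felzenszwalb's 2-approximation for choosing similar elements from given sets [3].

Enlarged budgets have been studied for package delivery by energy-constrained agents [4, 5]. Delivery is a feasibility problem, so the answer there is a single number: the optimal augmentation factor is 3, or 2 if the agents must return home. In the movement problems of Demaine et al. [6], the goal is prescribed and the movement is minimized. In that setting, Bilò et al. [7] move pebbles onto a clique of an unweighted graph, exceeding the optimal maximum movement by at most one step. A Euclidean relative of MinDiam, for disjoint disks in the plane, has an FPTAS [8]. We know of no earlier trade-off between energy and solution quality for near-gathering.

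**Our Contribution and Paper Organization.** We prove that the threshold is $1+\rho$, with $\rho$ given in Table 1. The lower bounds assume $\mathrm P\neq\mathrm{NP}$ for MinDiam and the Exponential Time Hypothesis (ETH) for MinSum.

| Objective | Scenario | Range of $\beta$ | $\rho$ |
|---|---|---|---|
| MinDiam | arbitrary stops | $[1,2]$ | $1/\beta$ |
| | | $[2,4]$ | $\beta/(3\beta-2)$ |
| | | $[4,\infty)$ | $2/(\beta+1)$ |
| MinDiam | arbitrary stops, uniform budgets | $[1,\infty)$ | $1/\beta$ |
| MinDiam | node stops | $[1,3]$ | $1$ |
| | | $[3,\infty)$ | $2/(\beta-1)$ |
| MinSum | arbitrary stops | $[1,\beta_0]$ | $4\big/\big(2-\beta+\sqrt{\beta^2+4\beta-4}\big)^2$ |
| | | $[\beta_0,\frac32]$ | $3/(4\beta^2-8\beta+8)$ |
| | | $[\frac32,\infty)$ | $3/(4\beta-1)$ |
| MinSum | node stops | $[1,2]$ | $1$ |
| | | $[2,3]$ | $(2\beta-3)/(\beta-1)^2$ |
| | | $[3,\infty)$ | $3/(2\beta-2)$ |

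Table 1: The thresholds are $1+\rho$. Here $\beta_0=(5-\sqrt5)/2\approx1.382$.

For example, with arbitrary stops, doubling the batteries lowers the thresholds from 2 to $\frac32$ and $\frac{10}7$. With node stops it does not lower them at all. Unequal budgets raise the threshold only for MinDiam with arbitrary stops and $\beta>2$. No constant $\beta$ suffices to match the optimum.

Section 2 describes how our algorithms move the agents, and a family of instances used in all lower bounds. Section 3 treats MinDiam and Section 4 treats MinSum. Section 5 settles the additive question of [1]: with arbitrary stops, error $(2-\frac1k)b_{\max}$ is achievable, whereas error $(2-k^{\delta-1})b_{\max}$ is NP-hard for every fixed $\delta\in(0,1)$.

## 2. Preliminaries and Hard Instances

**Preliminaries.** Throughout, $\gamma:=\beta-1$, so agent $i$ has $\gamma b_i$ units of extra energy. Our algorithms give each agent a *waypoint* that it can reach on its original budget. The extra energy can then be used to continue towards a common *center*.

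**Definition 2** (Routes). Let $z$ be a center and $x_i$ a waypoint with $d(p_i,x_i)\le b_i$. For real $t$, let $r_i(t)$ be the point reached by walking a distance $|t|$ from $x_i$ along a shortest path, towards $z$ if $t\ge0$ and towards $p_i$ if $t<0$. The walk ends early if it reaches its destination.

The definition gives
$$d(p_i,r_i(t))\le\max\{b_i+t,0\},\qquad d(x_i,r_i(t))\le|t|, \tag{1}$$
$$d(z,r_i(t))=\max\{d(z,x_i)-t,0\}\quad\text{for }t\ge0. \tag{2}$$

**Star instances.** As in the reduction of [1], an agent will encode a choice by walking to a neighbor of its starting node. Unlike there, we have to account for agents that stop early or walk on.

Let $H$ be a $k$-partite graph with parts $U_1,\dots,U_k$ and at least one edge between any two parts. Let $b_1,\dots,b_k$ be budgets with $\gamma b_i<1$. To obtain the *star instance* of $H$, give the edges of $H$ weight 1, and for each $i$ join a new node $p_i$ to all of $U_i$ by edges of weight $b_i$. These new edges form the *star* of agent $i$. A $k$-clique of $H$ yields a $1$-feasible configuration on nodes in which all pairwise distances are at most 1.

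Now consider any $\beta$-feasible configuration. Since $\gamma b_i<1$, agent $i$ is in one of two situations.

- It is on an edge $\{p_i,u_i\}$ of its star, at distance $b_i+t_i$ from $p_i$, where $-b_i\le t_i\le0$. If it is on $p_i$, we choose $u_i\in U_i$ arbitrarily.
- It is inside an edge $\{u_i,w\}$ of $H$ with $u_i\in U_i$, at distance $t_i\in(0,\gamma b_i]$ from $u_i$. If $w\in U_l$, we say that $i$ *targets* agent $l$.

We call $u_i$ the *label* and $t_i$ the *offset* of agent $i$. The *admissible* offsets for budget $b$ are thus $[-b,\gamma b]$ for arbitrary stops and $\{-b,0\}$ for node stops. Two distinct agents are *in conflict* if their labels are not adjacent in $H$ and neither targets the other. Define
$$\Phi(b,t;b',t'):=\min\{\,2b+t+|t'|,\ \ 2b'+t'+|t|,\ \ 1-t-t'\,\}.$$

**Lemma 1.** *If agents $i$ and $j$ are in conflict, then $d(c_i,c_j)\ge1+\Phi(b_i,t_i;b_j,t_j)$.*

*Proof.* Take a shortest path $P$ between $c_i$ and $c_j$. Call its end at $c_i$ *outward* if $t_i>0$ and $P$ starts by moving away from $u_i$. In that case $P$ begins with a piece of length $1-t_i$. This piece ends on a node $v_i$ in the part of the targeted agent, so $v_i\notin U_i\cup U_j$.

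Otherwise, $P$ starts in the star of $i$ or enters it at $u_i$. It first leaves this star at some node $v_i\in U_i$. The piece from $c_i$ to $v_i$ has length $|t_i|$ if $v_i=u_i$, and length $2b_i+t_i\ge|t_i|$ if $v_i\ne u_i$.

Define $v_j$ in the same way. As neither agent targets the other, the two end pieces lie in different edges, and the middle piece from $v_i$ to $v_j$ consists of whole edges.

- If both ends are outward, $P$ has length at least $2-t_i-t_j$.
- If only one end is outward, say the one at $c_i$, then the middle piece contains an edge of $H$. The length is at least $(1-t_i)+1+|t_j|\ge2-t_i-t_j$.
- If no end is outward, the middle piece begins and ends with an edge of $H$. If these edges differ, the length is at least $2+|t_i|+|t_j|\ge2-t_i-t_j$. Otherwise $v_i$ and $v_j$ are adjacent in $H$, so $v_i\ne u_i$ or $v_j\ne u_j$. The length is then at least $1+2b_i+t_i+|t_j|$ or $1+2b_j+t_j+|t_i|$, respectively. □

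## 3. Minimizing the Diameter

In this section, $\rho$ is the MinDiam entry of Table 1 for the scenario at hand. Algorithm 1 divides the agents into *strong* ones, which can advance a distance $\tau$ beyond their waypoints, and *weak* ones. Depending on $\beta$, the weak agents either stay at home or go to their waypoints.

> **Algorithm 1** MinDiam (extra energy)
>
> 1. Compute $D$, a center $z$ and waypoints $x_1,\dots,x_k$ by Lemma 2, with $\eta=\varepsilon/2$.
> 2. Choose a case and the distance $\tau$:
>    - (A) arbitrary stops, with $\beta\le4$ or uniform budgets: $\tau:=(1-\rho)D/2$;
>    - (B) arbitrary stops otherwise: $\tau:=(1-\rho)D$;
>    - (C) node stops: $\tau:=D$.
> 3. Send every agent with $\gamma b_i\ge\tau$ (strong) to $r_i(\tau)$.
> 4. Leave every other agent (weak) on $p_i$ in case (A), and send it to $x_i$ in cases (B) and (C).

**Theorem 1** (MinDiam, upper bound). *For all fixed rationals $\beta\ge1$ and $\varepsilon>0$, Algorithm 1 is a $(1+\rho+\varepsilon,\beta)$-approximation for* MinDiam.

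We cannot compute waypoints that are optimally close to each other. We can, however, make them close to the center and to all starting positions.

**Lemma 2.** *Given an instance and a rational $\eta>0$, one can compute in polynomial time a number $D\le(1+\eta)\mathrm{Opt}$ and points $z,x_1,\dots,x_k$ such that, for all $i,j$,*
$$d(p_i,x_i)\le b_i,\qquad d(x_i,z)\le D,\qquad d(x_i,p_j)\le D+b_j. \tag{3}$$
*For node stops, these points are nodes.*

*Proof.* If $D\ge\mathrm{Opt}$, an optimum configuration $(o_1,\dots,o_k)$ gives the solution $x_i=o_i$, $z=o_1$ of (3).

For a given $D$, let $X_i$ be the set of points satisfying the first and third conditions on $x_i$. Then (3) is solvable if and only if the closed $D$-neighborhoods of the sets $X_i$ have a common point. For node stops we restrict all these sets to $V$ and test this by enumeration. For arbitrary stops, $X_i$ is an intersection of $k+1$ balls, so it consists of $O(k)$ closed segments per edge. Its neighborhood is the union of $X_i$ and the balls of radius $D$ around the endpoints of these segments. Hence we can test solvability, and find a solution, in polynomial time.

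Scale all weights and budgets to integers. Then $\mathrm{Opt}=0$ or $\mathrm{Opt}\ge\frac12$. This is clear for node stops. For arbitrary stops, suppose $\mathrm{Opt}<\frac12$, and take a point $v$ within distance $\frac12$ of $o_1$ that has an integer position on its edge. Each $d(p_i,v)$ is an integer smaller than $b_i+1$, so all agents can meet at $v$.

Binary search over the multiples of $\eta/2$ now finds a $D$ for which the test succeeds, and such that either $D=0$ or the test fails for $D-\eta/2$. This $D$ is at most $(1+\eta)\mathrm{Opt}$. □

*Proof (Theorem 1).* The output is $\beta$-feasible by (1). By (2) and (3), strong agents end within distance $D-\tau$ of $z$. Since $\rho\le1$, it suffices to bound all pairwise distances by $(1+\rho)D$.

*Case (A).* Two strong agents are at distance at most $2(D-\tau)=(1+\rho)D$. If $\gamma=0$, then $\tau=0$ and all agents are strong. Otherwise weak agents have $b_i<\tau/\gamma$. Two of them are at distance at most
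$$b_i+d(x_i,p_j)\le D+b_i+b_j\le\Big(1+\frac{1-\rho}{\gamma}\Big)D\le(1+\rho)D,$$
because $\rho\ge1/\beta$. With uniform budgets there are no other pairs. With general budgets and $\beta\le4$, we have $\rho=\max\{\frac1\beta,\frac\beta{3\beta-2}\}$. A weak agent $i$ and a strong agent $j$ are then at distance at most
$$d(p_i,x_j)+\tau\le D+b_i+\tau\le\Big(1+\frac{\beta(1-\rho)}{2\gamma}\Big)D\le(1+\rho)D,$$
where the last step uses $\rho\ge\frac\beta{3\beta-2}$.

*Case (B).* Every agent ends within distance $D$ of $z$. A pair containing a strong agent is therefore at distance at most $2D-\tau=(1+\rho)D$. Two weak agents satisfy
$$d(x_i,x_j)\le d(x_i,p_j)+b_j\le D+2b_j, \tag{4}$$
and $2b_j\le2\tau/\gamma=\rho D$.

*Case (C).* Strong agents end on the node $z$, within distance $D$ of everybody. Two weak agents are at distance at most $2D$. If $\gamma>0$, then (4) also bounds their distance by $(1+2/\gamma)D$. □

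These rules cannot be improved for any $\beta$.

**Theorem 2** (MinDiam, lower bound). *Let $\beta\ge1$ be rational and $\alpha<1+\rho$. Unless $\mathrm P=\mathrm{NP}$,* MinDiam *has no $(\alpha,\beta)$-approximation. For node stops this holds even with uniform budgets.*

We first reduce the theorem to a numerical problem. For a finite set $\mathcal B$ of positive rationals $b$ with $\gamma b<1$, let
$$\mathrm{val}(\mathcal B):=\min_{(t_b)_{b\in\mathcal B}}\ \max_{b,b'\in\mathcal B}\ \Phi(b,t_b;b',t_{b'}).$$
Here each $t_b$ is an admissible offset for $b$, and the maximum includes the pairs with $b=b'$.

**Lemma 3.** *Let $\alpha<1+\mathrm{val}(\mathcal B)$. Unless $\mathrm P=\mathrm{NP}$,* MinDiam *with budgets in $\mathcal B$ has no $(\alpha,\beta)$-approximation.*

*Proof.* By the PCP theorem [9], there is a $\delta\in(0,1)$ for which the following is NP-hard: given a 3-CNF formula $\varphi$ with $m\ge2$ clauses, distinguish whether $\varphi$ is satisfiable or no assignment satisfies more than $(1-\delta)m$ clauses.

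Choose $\varepsilon>0$ with $\alpha<1+\mathrm{val}(\mathcal B)-2\varepsilon$. Choose an integer $q$ such that each interval $[-b,\gamma b]$ with $b\in\mathcal B$ splits into $q$ intervals of length at most $\varepsilon$. Finally, choose an integer $\ell$ with $(1-\delta/2)^\ell<\frac1{10q}$. None of these depends on $\varphi$. As $m^\ell\ge2^\ell>10q$, we have
$$s:=\Big\lfloor\frac{m^\ell}{5q}\Big\rfloor\ge\frac{m^\ell}{10q}>\big((1-\delta/2)m\big)^\ell. \tag{5}$$

*Reduction.* We use a consistency graph in the style of Feige et al. [10]. For each $b\in\mathcal B$ and each $\ell$-tuple of clauses, create one agent $i$ with budget $b$. Its part $U_i$ consists of the assignments to the variables of the tuple that satisfy all its clauses. Nodes in different parts are adjacent in $H$ if they agree on their common variables. If some two parts have no edge between them, then $\varphi$ is unsatisfiable and we are done. Otherwise we build the star instance of $H$, which has polynomial size.

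⇒ If $\varphi$ is satisfiable, then $H$ has a $k$-clique, and $\mathrm{Opt}\le1$.

⇐ Suppose no assignment satisfies more than $(1-\delta)m$ clauses, and take any $\beta$-feasible configuration. For each $b\in\mathcal B$ there is a set $A_b$ of $5s$ agents with budget $b$ whose offsets differ by at most $\varepsilon$. Let $t_b$ be one of these offsets. We claim that for all $b,b'\in\mathcal B$, equal or not, some agent of $A_b$ is in conflict with some agent of $A_{b'}$.

Pick $2s$ agents of $A_b$. Each agent has at most one target, so there is a set $A'\subseteq A_{b'}$ of $s$ agents that avoids the picked agents and their targets. Let $A$ consist of the picked agents that are not targeted from $A'$. Then $|A|\ge s$, the sets $A$ and $A'$ are disjoint, and no agent of one targets an agent of the other.

If the claim fails, every label in $A$ thus agrees with every label in $A'$. So each variable that occurs on both sides gets the same value from all labels in $A\cup A'$ that assign it. These values satisfy every clause that occurs on both sides. By (5), the tuples of each side contain more than $(1-\delta/2)m$ different clauses. Hence more than $(1-\delta)m$ clauses occur on both sides, a contradiction.

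The function $\Phi$ is 1-Lipschitz in each offset. The claim and Lemma 1 therefore show that the diameter is at least $1+\mathrm{val}(\mathcal B)-2\varepsilon>\alpha$. An $(\alpha,\beta)$-approximation would distinguish the two cases. □

*Proof (Theorem 2).* By Lemma 3, it suffices to find sets $\mathcal B$ whose value is at least $\rho$ minus an arbitrarily small amount.

*Node stops.* Let $\mathcal B=\{b\}$ with $\gamma b<1$. Both admissible offsets give $\Phi(b,t;b,t)\ge\min\{2b,1\}$. The supremum of this bound over $b$ is $\rho$.

*Arbitrary stops, with uniform budgets or $\beta\le2$.* Let $\mathcal B=\{b\}$ with $b=\frac1{2\beta}$. Every admissible $t$ gives $\Phi(b,t;b,t)\ge\min\{2b,1-2\gamma b\}=1/\beta$.

*Arbitrary stops, with general budgets and $\beta\ge2$.* Now $\gamma\ge1$ and $\rho=\min\{\frac\beta{3\beta-2},\frac2{\beta+1}\}$, so
$$\frac{\beta(1-\rho)}{2\gamma}\ge\rho\qquad\text{and}\qquad1-\frac{\gamma\rho}2\ge\rho. \tag{6}$$
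Let $\mathcal B=\{h,2h,\dots,\rho/2\}$, where $h$ divides $\rho/2$ and $\gamma h\le(1-\rho)/2$. By (6), all these budgets satisfy $\gamma b<1$. We show that $\mathrm{val}(\mathcal B)\ge\rho-h$. Suppose instead that some offsets $t_b$ make all values of $\Phi$ smaller than $\rho-h$.

Call $b$ *high* if $t_b>(1-\rho)/2$, and *low* otherwise. The budget $h$ is low. For a low $b$, the inequality $\Phi(b,t_b;b,t_b)<\rho$ forces $2b+t_b+|t_b|<\rho$, and therefore
$$b<\rho/2\qquad\text{and}\qquad t_b<\rho/2-b.$$
In particular, $\rho/2$ is high. So there is a low $b$ for which $b'=b+h$ is high. Write $t=t_b$ and $t'=t_{b'}$.

The first two terms of $\Phi(b,t;b',t')$ are at least $b+t'$. Using $t'\le\gamma b'$ and (6), we get
$$b+t'=b'+t'-h\ge\frac\beta\gamma t'-h>\frac{\beta(1-\rho)}{2\gamma}-h\ge\rho-h.$$
For the third term, $\gamma\ge1$ and $b'\le\rho/2$ give
$$1-t-t'>1-\frac\rho2-(\gamma-1)b'-h\ge1-\frac{\gamma\rho}2-h\ge\rho-h.$$
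This is a contradiction. As $h$ can be arbitrarily small, the theorem follows. □

## 4. Minimizing the Average Distance

In this section, $\rho$ is the MinSum entry of Table 1. To treat both scenarios together, put $g:=\gamma$ for arbitrary stops and $g:=0$ for node stops. Define
$$\psi(b,y):=(1-y)^2\cdot2b+2y(1-y)\cdot(1+g)b+y^2\cdot(1-2gb), \tag{7}$$
$$\lambda(b):=\min\Big\{\tfrac32b,\ \min_{0\le y\le1}\psi(b,y)\Big\}.$$
Think of $b$ as the average budget, measured in units of the optimal average distance. We will lose at most $\frac32b$ if half of the agents go to their waypoints and the rest stay. We will lose at most $\psi(b,y)$ if instead a fraction $y$ of the agents go to $r_i(gb_i)$. The next lemma finds the worst $b$.

**Lemma 4.** *We have $\sup\{\lambda(b): b>0,\ \gamma b<1\}=\rho$. Moreover, there is a $y^*\in[0,1]$, rational or quadratic irrational, such that*
$$\min\{\tfrac32b,\ \psi(b,y^*)\}\le\rho\qquad\text{for all }b\ge0\text{ with }\gamma b\le1. \tag{8}$$

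*Proof. Node stops.* Here $\psi(b,y)=y^2+2b(1-y)$ is nondecreasing in $b$ and is minimized at $y=\min\{b,1\}$. Thus $\lambda(b)=\min\{\frac32b,2b-b^2\}$ for $b\le1$. If $\gamma\le1$, take $y^*=1$, and note that $\lambda(b)\to1=\rho$ as $b\uparrow1$. If $\gamma>1$, take $y^*=1/\gamma$. The left side of (8) is then at most $\lambda(1/\gamma)=\rho$, and $\lambda(b)\to\rho$ as $b\uparrow1/\gamma$.

*Arbitrary stops.* With $\chi(y):=1-(1-\gamma)y-2\gamma y^2$, expanding (7) gives
$$\psi(b,y)=y^2+2b\chi(y)=2b-2(1-\gamma)by+(1-4\gamma b)y^2.$$
We exhibit $y^*$ and $b^*>0$, with $\gamma b^*<1$, such that

- (a) $y^*$ minimizes $\psi(b^*,\cdot)$ on $[0,1]$, and the minimum is $\rho$;
- (b) $\chi(y^*)\le0$ and $\frac32b^*\ge\rho$, with equality in at least one of the two.

This suffices. It gives $\lambda(b^*)=\rho$, and $\psi(b,y^*)\le\rho$ for $b\ge b^*$. For $b\le b^*$, the equality in (b) gives $\psi(b,y^*)=\rho$ or $\frac32b\le\rho$.

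Let $\gamma_0=\beta_0-1$. On $[0,1]$, the inequality $\gamma\ge(1-\gamma)^2$ holds exactly when $\gamma\ge\gamma_0$.

For $\gamma\ge\frac12$, take $b^*=\frac2{4\gamma+3}$ and $y^*=1$. Then $1-2\gamma b^*=\frac32b^*=\rho$ and $\chi(1)=-\gamma$, which gives (b). Expression (7) is a convex combination of $2b^*$, $(1+\gamma)b^*$ and $\frac32b^*$. The last of these is the smallest, which gives (a).

For $\gamma_0\le\gamma\le\frac12$, take $b^*=\frac1{2(1+\gamma^2)}$ and $y^*=\hat y:=\frac1{2(1-\gamma)}$. Since $1-4\gamma b^*=2(1-\gamma)^2b^*>0$, the function $\psi(b^*,\cdot)$ is a convex parabola with vertex $\hat y$. Its minimum is $\frac32b^*=\rho$. Also, $\chi(\hat y)=\frac12-\frac\gamma{2(1-\gamma)^2}\le0$.

For $0\le\gamma\le\gamma_0$, take
$$y^*=\frac2{1-\gamma+\sqrt{\gamma^2+6\gamma+1}},\qquad b^*=\frac{y^*}{1-\gamma+4\gamma y^*}.$$
This $y^*$ is the root of $\chi$ in $(0,1]$. Since $1-4\gamma b^*=(1-\gamma)b^*/y^*>0$, the parabola is convex with vertex $y^*$. Its minimum is $(y^*)^2=\rho$. In this range $\chi(\hat y)\ge0$ and $\chi$ is decreasing on $[0,1]$, so $y^*\ge\hat y$. Using $\chi(y^*)=0$, we obtain
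$$\rho/b^*=(1-\gamma)y^*+4\gamma(y^*)^2=2-(1-\gamma)y^*\le\tfrac32.\qquad\square$$

For node stops, let $W=V$. For arbitrary stops, let $W$ consist of $V$ and all points at distance exactly $b_i$ from $p_i$, for any $i$. By [1, Lemmas 1 and 5], $W$ can be computed in polynomial time, and some optimum MinSum configuration uses only points of $W$.

> **Algorithm 2** MinSum (extra energy)
>
> For each center $z\in W$:
> 1. Set $(p_i',b_i'):=(z,0)$ if $d(p_i,z)\le\beta b_i$, and $(p_i',b_i'):=(p_i,b_i)$ otherwise.
> 2. Let $f(x):=\frac1k\sum_jd(x,p_j')$ and $W_i:=\{x\in W: d(p_i',x)\le b_i'\}$.
> 3. *Rule I.* Let $x_i\in W_i$ minimize $f(x)$. Independently place each agent $i$ on $x_i$ with probability $\frac12$, and on $p_i'$ otherwise.
> 4. *Rule II.* Let $x_i\in W_i$ minimize $(1-y^*)f(x)+y^*d(x,z)$. Independently place each agent $i$ on $r_i(gb_i')$ with probability $y^*$, and on $p_i'$ otherwise.
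> 5. Derandomize each rule by the method of conditional expectations.
>
> Return the best configuration found.

**Theorem 3** (MinSum, upper bound). *For every fixed rational $\beta\ge1$, Algorithm 2 is a $(1+\rho,\beta)$-approximation for* MinSum.

An agent that reaches the center early cannot turn all its extra energy into progress. Step 1 removes such agents from the calculation by fixing them on the center. For the right center, this costs nothing.

**Lemma 5.** *Let $\mathbf O=(o_1,\dots,o_k)$ be a configuration, and let $z$ minimize $\sum_jd(z,o_j)$ among its points. If $\mathbf O'$ arises from $\mathbf O$ by moving any set of agents to $z$, then*
$$k\sum_jd(z,o_j')\le\mathit{Sum}(\mathbf O')\le\mathit{Sum}(\mathbf O).$$

*Proof.* Move the agents one at a time, and let $\sigma(x)$ be the total distance from $x$ to the current positions. We maintain that $\sigma(z)\le\sigma(x)$ for every occupied point $x$. Moving agent $i$ changes $\mathit{Sum}$ by $2\big(\sigma(z)-d(z,o_i)-\sigma(o_i)\big)\le0$. The move lowers $\sigma(z)$ by $d(z,o_i)$, and by the triangle inequality it lowers no $\sigma(x)$ by more. So the invariant persists. Summing it over the final positions gives the first inequality. □

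*Proof (Theorem 3).* All configurations considered are $\beta$-feasible by Step 1 and (1). The objective is a sum over pairs, so every conditional expectation is a polynomial of degree at most two in $y^*$ with efficiently computable rational coefficients. All comparisons can therefore be made exactly in polynomial time.

Let $\mathbf O$ be an optimum configuration in $W$, and consider the iteration with the center $z$ of Lemma 5. If $\mathrm{Opt}=0$, all agents are placed on $z$. Otherwise scale distances so that $\mathrm{Opt}=k^2$. Let $\mathbf O'$ arise from $\mathbf O$ by moving the agents fixed in Step 1 to $z$. Then $o_i'\in W_i$ for all $i$. With $b:=\frac1k\sum_ib_i'$, Lemma 5 and the triangle inequality give
$$\frac1{k^2}\sum_{i,j}d(p_i',p_j')\le1+2b,\qquad\frac1k\sum_if(o_i')\le1+b,\qquad\frac1k\sum_id(o_i',z)\le1. \tag{9}$$
Step 1 also ensures that
$$d(x,z)\ge\gamma b_i'\qquad\text{for all }x\in W_i. \tag{10}$$
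In particular, (9) and (10) imply $\gamma b\le1$.

For either rule, draw a *sample* by choosing a uniformly random agent and then its random position. The expectation of $\mathit{Sum}/k^2$ is at most the expected distance between two independent samples. Indeed, the two quantities differ only in the terms with $i=j$, which contribute zero to $\mathit{Sum}$. We distinguish whether both samples, one, or neither takes the option $p_i'$. For the waypoints of the rule under consideration, write $F=\frac1k\sum_if(x_i)$ and $Z=\frac1k\sum_id(x_i,z)$.

*Rule I.* Here $F\le1+b$ by (9). Since $d(x_i,x_j)\le d(x_i,p_j')+b_j'$, the expected distance is at most
$$\tfrac14(1+2b)+\tfrac12F+\tfrac14(F+b)\le1+\tfrac32b. \tag{11}$$

*Rule II.* Write $y=y^*$. By (2) and (10), the point $r_i(gb_i')$ is at distance exactly $d(x_i,z)-gb_i'$ from $z$. It is also within distance $gb_i'$ of $x_i$. So the expected distance is at most
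$$(1-y)^2(1+2b)+2y(1-y)(F+gb)+2y^2(Z-gb).$$
The quantities $F$ and $Z$ enter only through $2y\big((1-y)F+yZ\big)$. By the choice of the waypoints and (9), we have $(1-y)F+yZ\le(1-y)(1+b)+y$. Substituting this gives the bound $1+\psi(b,y^*)$.

By (8), the better of the two rules achieves ratio at most $1+\rho$. □

**Theorem 4** (MinSum, lower bound). *Let $\beta\ge1$ be rational and $\alpha<1+\rho$. Under ETH,* MinSum *has no $(\alpha,\beta)$-approximation, even with uniform budgets.*

We use a result of Dinur and Manurangsi [11, Theorem 1]. Consider constraint satisfaction instances with $k$ variables, an alphabet that is part of the input, and one binary constraint for every pair of variables. Under ETH, no polynomial-time algorithm distinguishes satisfiable instances from those in which every assignment satisfies less than a fraction $2^{(\log k)^{3/4}}/k$ of the constraints.

We also need to know that no distribution of offsets does better than our two rules.

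**Lemma 6.** *Let $b>0$ satisfy $\lambda(b)>0$, and let $\xi,\xi'$ be independent and identically distributed on $[-b,gb]$. Then $\mathbb E\,\Phi(b,\xi;b,\xi')\ge\lambda(b)$.*

*Proof.* Abbreviate $\Phi(b,t;b,t')$ to $\Phi(t,t')$. From $1-2gb=\psi(b,1)>0$ we get $gb<\frac12$.

For fixed $t'$, the function $\Phi(\cdot,t')$ is concave on each of $[-b,0]$ and $[0,gb]$, where it is a minimum of affine functions. Round $\xi$ and $\xi'$ independently to the endpoints of these intervals, preserving their conditional means. By Jensen's inequality, applied to each argument in turn, the expectation does not increase. So we may assume that the distribution is supported on $\{-b,0,gb\}$. For $\theta,\theta'\in\{0,gb\}$ we have
$$\Phi(-b,-b)=2b,\qquad\Phi(-b,\theta)=b+\theta,\qquad\Phi(\theta,\theta')=\min\{2b+\theta+\theta',\,1-\theta-\theta'\}.$$

The last expression is concave in $\theta+\theta'$, so $\Phi(0,0)+\Phi(gb,gb)\le2\Phi(0,gb)$. With the mass on $-b$ fixed, the expectation is therefore a concave function of how the remaining mass $y$ is split between $0$ and $gb$. We may thus put all of it on a single $\theta\in\{0,gb\}$. The expectation becomes
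$$Q=(1-y)^2\,2b+2y(1-y)(b+\theta)+y^2\,\Phi(\theta,\theta).$$

If $\Phi(\theta,\theta)\ge2b$, then $Q\ge2b(1-y(1-y))\ge\frac32b$. Otherwise $\Phi(\theta,\theta)=1-2\theta<2b$. For $\theta=gb$, this gives $Q=\psi(b,y)$. For $\theta=0$, it gives $b>\frac12$ and
$$Q=y^2+2b(1-y)=\psi(b,y)+2gby(2y-1).$$
If $y\ge\frac12$, this is at least $\psi(b,y)$. If $y<\frac12$, it is at least $\psi(b,\frac12)$, because $y^2+2b(1-y)$ decreases on $[0,\frac12]$. □

*Proof (Theorem 4).* By Lemma 4 and the continuity of $\lambda$, there is a rational $b>0$ with $\gamma b<1$ and $\lambda(b)>\max\{0,\alpha-1\}$.

*Reduction.* Take a constraint satisfaction instance as above. We may assume that $k$ exceeds any given constant, since otherwise enumeration takes polynomial time. We may also assume that each constraint allows some pair of values. Let $U_i$ be a copy of the alphabet for variable $i$, and let the allowed pairs be the edges of $H$. Build the star instance of $H$ with all budgets equal to $b$.

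⇒ If the constraints are satisfiable, then $H$ has a $k$-clique, and $\mathrm{Opt}\le k^2$.

⇐ Suppose every assignment satisfies less than the stated fraction, and take any $\beta$-feasible configuration. Its labels form an assignment, so only $o(k^2)$ pairs of labels are adjacent. There are at most $k$ pairs in which one agent targets the other. Hence all but $o(k^2)$ ordered pairs are in conflict. On admissible offsets we have $\Phi\le1+2b$. Applying Lemma 1, and then Lemma 6 to the offset of a uniformly random agent, we get
$$\mathit{Sum}(\mathbf C)\ge\sum_{i,j}\big(1+\Phi(t_i,t_j)\big)-o(k^2)\ge\big(1+\lambda(b)-o(1)\big)k^2. \tag{12}$$
For large $k$ this exceeds $\alpha k^2$. An $(\alpha,\beta)$-approximation would thus contradict [11]. □

## 5. Additive Approximation and Conclusion

Extra energy improves the approximation ratio, but it does not improve the constant in the additive error. Our first result in this direction answers the question left open in [1].

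**Theorem 5** (MinDiam, additive). *With arbitrary stops, a $1$-feasible configuration of diameter at most $\mathrm{Opt}+(2-\frac1k)b_{\max}$ can be computed in polynomial time.*

*Conversely, fix a rational $\beta\ge1$ and $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $\beta$-feasible configuration of diameter at most $\mathrm{Opt}+(2-k^{\delta-1})b_{\max}$. This holds in both scenarios, even with uniform budgets.*

*Proof (Upper bound).* As $\mathrm{Opt}$ is at most the total edge weight, Lemma 2 with a suitable $\eta$ gives $D\le\mathrm{Opt}+\frac{b_{\max}}{k(k-1)}$. We stagger the agents: agent $i$ stops on $c_i=r_i(t_i)$, where $t_i=-\frac{i-1}{k-1}b_{\max}$. This is $1$-feasible. For $i>j$, (1) and (3) give
$$\begin{aligned}d(c_i,c_j)&\le d(c_i,p_i)+d(p_i,x_j)+d(x_j,c_j)\\&\le(b_{\max}+t_i)+(D+b_{\max})-t_j\\&\le D+\Big(2-\frac1{k-1}\Big)b_{\max}\le\mathrm{Opt}+\Big(2-\frac1k\Big)b_{\max}.\end{aligned}$$

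*(Lower bound).* Zuckerman [12] proved that, for every fixed $\delta'>0$, it is NP-hard to approximate the maximum clique of an $n$-node graph within a factor $n^{1-\delta'}$.

Let $\Gamma$ be an $n$-node graph with at least one edge. By trying all values, we may assume that $k$ is its clique number. Let $U_1,\dots,U_k$ be copies of $V(\Gamma)$. Join two nodes in different parts if their originals are adjacent in $\Gamma$. The star instance with uniform budget $b=\frac1{2\beta}$ has $\mathrm{Opt}\le1$.

Put $\varepsilon=k^{\delta-1}$, and suppose we obtain a $\beta$-feasible configuration of diameter at most $1+(2-\varepsilon)b$. All offsets lie in an interval of length $\beta b$. So we can find at least $\varepsilon k/(2\beta)$ agents whose offsets pairwise differ by less than $\varepsilon b$. For two of these agents, the first two terms of $\Phi$ exceed $(2-\varepsilon)b$, and the third is at least $1-2\gamma b=2b$. By Lemma 1, no two of them are in conflict.

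Join two of these agents if one targets the other. Every subgraph of the resulting graph has average degree at most 2, so we can color it greedily with three colors. The labels in a largest color class are pairwise adjacent. They give a clique of $\Gamma$ of size at least $k^\delta/(6\beta)$. This approximates the maximum clique within a factor $6\beta n^{1-\delta}$, which implies $\mathrm P=\mathrm{NP}$. □

For the average distance, leaving all agents at home guarantees an error of at most twice the average budget. Here the constant can be improved.

**Theorem 6** (MinSum, additive). *In both scenarios, a $1$-feasible configuration with $\mathit{Sum}(\mathbf C)\le\mathrm{Opt}+\frac32k\sum_ib_i$ can be computed in polynomial time. Under ETH, $\frac32$ cannot be replaced by a smaller constant. This holds even if the budgets are uniform and the output need only be $\beta$-feasible, for any fixed rational $\beta\ge1$.*

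*Proof.* Run the derandomized Rule I with $p_i'=p_i$ and $b_i'=b_i$ for all agents. The estimate (11) does not use the center, and without the scaling it is the claimed bound.

For the lower bound, take $b=\frac1{8\beta}$. Then for all $y\in[0,1]$,
$$\psi(b,y)=2b-2(1-g)by+(1-4gb)y^2\ge2b-2by+\tfrac12y^2\ge2b-2b^2\ge\tfrac32b.$$
So $\lambda(b)=\frac32b$. By (12), the reduction of Theorem 4 then has an additive gap of $(\frac32-o(1))k^2b$. □

Under the stated complexity assumptions, we have determined how much a constant factor of extra energy helps polynomial-time near-gathering, for both objectives and both stopping rules. Two refinements remain open. First, for MinDiam with arbitrary stops and $\beta>2$, we do not know how the threshold passes from the uniform value to the general one as $\max_ib_i/\min_ib_i$ grows. Second, the planner could be given a common reserve of $(\beta-1)\sum_ib_i$ units to distribute freely. Our algorithms remain valid in that model, but our lower bounds rely on a limit for each individual agent.
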